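# The Price of Separate Accuracy and Fairness Guarantees in Online Classifier Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Policies that select a classifier online often merge accuracy and fairness into one weighted utility. Under two population conditions, Kher et al. (2026) bound the utility regret of Thompson sampling by $\tilde O(\sqrt{NT/\pi})$, for $N$ classifiers, $T$ rounds and minority probability $\pi$. We show that no policy achieves this rate for accuracy regret and fairness regret *separately*, even on average over the weight. Our setting has binary labels, two subgroups, demographic parity, equal query costs, immediate labels, and policies that ignore features. For a uniformly drawn weight, the minimax expected value of the larger of the two regrets is

$$\Theta\Big(\min\big\{T,\ (N/\pi)^{1/3}T^{2/3},\ N\sqrt{T/\pi}\big\}\Big).$$

Up to a factor $(\log N)^{3/2}$, the lower bound persists when the two regrets need only be small in expectation. The hard instances satisfy both population conditions. On instances that satisfy them, Thompson sampling attains the rate up to logarithms.

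## 1 Introduction

An organization that deploys a classifier is usually accountable for two numbers: how often the classifier is right, and how differently it treats subgroups. A weighted sum of the two is convenient to optimize, but a guarantee on the sum allows a shortfall in one number to be offset by a surplus in the other.

Consider a lender that chooses among credit models as applications arrive. It fixes a weight on fairness, and that weight singles out a best model. An auditor later asks whether the models actually used were about as fair as the best one, while the lender asks whether they were about as accurate. Small utility regret settles neither question.

Kher et al. (2026) formulate such selection as a multi-armed bandit problem. They split the regret into accuracy and fairness terms, and their experiments plot accuracy against fairness as the weight sweeps its range. Their theorems concern only the weighted sum. We determine how far the guarantee can be strengthened to cover each term.

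If an adversary picks the weight, it can nearly tie an accurate classifier with a fair one, and then one of the two regrets is linear. Ties occur at only finitely many weights, so one might hope that the $\sqrt{NT}$ rate returns when the weight is chosen independently of the classifiers. We show that it does not.

In the setting of Section 3, our contributions are as follows:

- We find the minimax rate of the separate regrets, averaged over the weight, up to universal constants. It changes from $N\sqrt{T/\pi}$ to $(N/\pi)^{1/3}T^{2/3}$ at $N=(\pi T)^{1/4}$. Past this point, the loss occurs at a constant fraction of all weights.
- We show that letting errors cancel across runs saves at most a factor of order $(\log N)^{3/2}$. The proof uses a bound for adaptive sampling under priors with a complex parameter.
- We identify what utility guarantees imply. Gap-dependent bounds give the optimal rate up to logarithms. In contrast, a policy with utility regret $O(\sqrt{NT/\pi})$ can have separate regret of order $(N/\pi)^{1/4}T^{3/4}$ when $(\pi T)^{1/5}\le N\ll \pi T$.

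## 2 Related Work

Earlier work falls into three groups: fair selection with bandits, bandits with several objectives, and the methods that our proofs build on.

**Fair Selection with Bandits.** The closest work is Kher et al. (2026), whose model we adopt. They give upper bounds on utility regret and no lower bounds. Xue et al. (2026) and Huh et al. (2026) prove minimax bounds under Lipschitz and counterfactual fairness. In those papers fairness is a given constraint. Here the target fairness level is that of an unknown optimal arm, and it must be learned.

**Multi-Objective Bandits.** Drugan and Nowé (2013) study scalarized regret and Pareto regret. Pareto regret measures distance to the whole frontier and is controlled by the regret in any one objective (Xu and Klabjan, 2023; see also Guan and Xu, 2026). We measure distance to the point that the user asked for. Paria et al. (2019) average over random weights, but the quantity they average is the scalarized regret. Hüyük and Tekin (2019) define regrets in each objective against a lexicographic optimum, and prove a $\tilde O(T^{2/3})$ upper bound for a priority-based version. We know of no earlier minimax rate for the individual objectives under a linear weighting.

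**Methods.** Averaging over a parameter to remove ties is the idea of smoothed analysis (Spielman and Teng, 2004). Our construction places copies of the hidden-arm instance of Auer et al. (2002) along a curve, much as cube-root lower bounds for monotone estimation use local perturbations (Birgé, 1987). Our use of Chebyshev polynomials follows Nisan and Szegedy (1994) and Wu and Yang (2019). Wang et al. (2022) apply moment matching to infinite-armed bandits. Our policy adapts MOSS (Audibert and Bubeck, 2009), and its concentration analysis follows Lattimore and Szepesvári (2020, Chapter 9).

## 3 Problem Statement

There are $N\ge2$ arms and $T\ge1$ rounds. Cases $(X_t,S_t,Y_t)$ are IID with $S_t,Y_t\in\{0,1\}$. The smaller subgroup has probability $\pi\in(0,1/2]$. In round $t$ the learner selects an arm $A_t$ and then observes $S_t$, $Y_t$ and that arm's binary prediction. It does not use the features $X_t$. Query costs are equal and are omitted.

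Let $Z_a$ be the prediction of arm $a$ and $V_a=\mathbf 1\{Z_a=Y\}$ its correctness. Its accuracy, subgroup rates and demographic-parity gap are

$$\rho_a=\mathbb P(V_a=1),\qquad \mu_{a,s}=\mathbb P(Z_a=1\mid S=s),\qquad g_a=|\mu_{a,0}-\mu_{a,1}|.$$

Kher et al. use the utility $\rho_a-\lambda g_a$. We divide it by $1+\lambda$ and put $w=\lambda/(1+\lambda)$:

$$U_a(w)=(1-w)\rho_a-wg_a=\rho_a-w\sigma_a,\qquad \sigma_a=\rho_a+g_a\in[0,2].$$

A subscript $*$ refers to an arm that maximizes $U_a(w)$, and $\Delta_a(w)=U_*(w)-U_a(w)$. Outside a finite set of weights, which we ignore, all optimal arms have the same $(\rho_*,g_*)$. We write $K_a$ for the number of selections of arm $a$. The accuracy, fairness and utility regrets are

$$R^{\rm acc}_w=\sum_{t\le T}(\rho_*-\rho_{A_t}),\qquad R^{\rm fair}_w=\sum_{t\le T}(g_{A_t}-g_*),\qquad R_w=(1-w)R^{\rm acc}_w+wR^{\rm fair}_w\ge0 .$$

Fix an interval $I\subseteq[0,1]$ of length $h>0$, and let $\langle\cdot\rangle$ denote the average over $w\in I$. The instance is fixed before $w$ is drawn. The policy may be randomized and may depend measurably on $w$, $I$, $N$, $T$ and $\pi$. We consider three criteria:

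$$\begin{aligned}
\mathcal R^{\rm mean}&=\big\langle\max\{\mathbb ER_w^{\rm acc},\ \mathbb ER_w^{\rm fair}\}\big\rangle,\\
\mathcal R^{\max}&=\big\langle\mathbb E\max\{R_w^{\rm acc},\ R_w^{\rm fair}\}\big\rangle,\\
\mathcal R^{\rm abs}&=\Big\langle\mathbb E\sum_{t\le T}\big(|\rho_*-\rho_{A_t}|+|g_{A_t}-g_*|\big)\Big\rangle .
\end{aligned}$$

They satisfy $0\le\mathcal R^{\rm mean}\le\mathcal R^{\max}\le\mathcal R^{\rm abs}\le 2T$. The first lets errors cancel across rounds and runs, the second only across rounds, and the third not at all. Our rates are expressed through

$$\tau=\pi h^2T,\qquad \Psi(N,\tau)=\min\big\{1,\ (N/\tau)^{1/3},\ N/\sqrt\tau\big\}.$$

Finally, we recall the two population conditions in Appendix A of Kher et al. Let $P_*$ be the law of $(S,Z_*,V_*)$ and let $\mathrm{kl}$ be the Bernoulli divergence. For a law $Q$ of $(S,Z,V)$ and $\theta=(\rho,\mu_0,\mu_1)$, put

$$\mathcal K(Q,\theta)=\mathrm{kl}\big(Q(V=1),\rho\big)+\sum_sQ(S=s)\,\mathrm{kl}\big(Q(Z=1\mid S=s),\mu_s\big).$$

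*Interiority* requires $\rho_*,\mu_{*,0},\mu_{*,1}\in[0.01,0.99]$. The *information condition* requires that every $Q$ admit a $\theta$ with utility at least $U_*$ and $\mathcal K(Q,\theta)\le \mathrm{KL}(Q\Vert P_*)$. We call an instance **regular** if both hold at almost every $w\in I$.

Throughout, $c$ and $C$ are positive universal constants whose values may differ between occurrences.

## 4 Technical Approach: Slopes of the Utility Gap

The gap $\Delta_a$ is convex and piecewise linear in $w$, with slope $\Delta_a'=\sigma_a-\sigma_*$. The gap and its slope determine both separate losses:

$$\rho_*-\rho_a=\Delta_a-w\Delta_a',\qquad g_a-g_*=\Delta_a+(1-w)\Delta'_a. \tag{1}$$

Utility regret charges only for the gap. Separate guarantees also charge for the slope, so the costly arms are those with a small gap and a large slope. Our lower bounds arrange for such arms to exist at many weights. Our upper bounds use convexity, which prevents any one arm from having this property at many weights.

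The upper bound is attained by the following policy, where $\log_+x=\max\{0,\log x\}$.

> **Algorithm 1: Optimistic selection with tolerance $\epsilon>0$**
>
> 1. The *level* of an arm is the smaller of its two subgroup observation counts.
> 2. At level $n\ge1$, let $\hat\rho_{a,n}$ be the mean of the arm's first $n$ correctness indicators. Let $\hat\mu_{a,s,n}$ be the mean of its first $n$ predictions in subgroup $s$.
> 3. Its index is $J_{a,0}=\infty$ at level $0$, and otherwise
> $$J_{a,n}=(1-w)\hat\rho_{a,n}-w|\hat\mu_{a,0,n}-\hat\mu_{a,1,n}|+b_n,\qquad b_n=\sqrt{\tfrac{18}{n}\log_+\tfrac1{n\epsilon^2}}.$$
> 4. In each round, select an arm with the largest current index.

The analogue of the MOSS tuning is $\epsilon=\sqrt{N/(\pi T)}$. We use a smaller tolerance:

$$\epsilon=h\max\{(N/\tau)^{2/3},\tau^{-1/2}\}\ \text{ if }N\le\tau,\qquad \epsilon=(\pi T)^{-1/2}\ \text{ otherwise}. \tag{2}$$

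## 5 Theoretical Results

**Theorem 5.1 (Lower Bound for Separate Regrets).** *Let $I\subseteq[1/4,3/4]$ or $I=[0,1]$. For every policy, even one that sees $S_t$ before choosing $A_t$, there is a regular instance with*

$$\mathcal R^{\max}\ge c\,T\,\Psi(N,\tau).$$

*If $N\ge\tau^{1/4}$, there is also a regular instance on which $\max\{R_w^{\rm acc},R_w^{\rm fair}\}\ge cT\Psi(N,\tau)$ with probability at least $c$, over a uniform $w\in I$ and the run.*

Take $I=[0,1]$ and $N\le\pi T$. The rate then exceeds $\sqrt{NT/\pi}$ by the factor $\min\{\sqrt N,(\pi T/N)^{1/6}\}$, which reaches $(\pi T)^{1/8}$. The second statement shows that a few exceptional weights are not the cause. Taking $h\le(\pi T)^{-1/2}$ recovers linear regret for an adversarial weight.

*Proof sketch* (full proof in Appendices A.1 and A.2). We place $m$ blocks of arms along a parabola in the accuracy–fairness plane. A block may hide one arm whose fairness gap is smaller by $\delta$. On a window of weights of length about $m\delta$, that arm moves the optimum by about $1/m$. It cannot be detected if $\delta\lesssim\sqrt{N/(m\pi T)}$, and the blocks do not interfere if $\delta\lesssim h/m^2$. Optimizing over $m\le N/2$ gives all three regimes.

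This argument does not bound $\mathcal R^{\rm mean}$, which corresponds to the trade-off curves averaged over runs in Kher et al. A learner that finds the hidden arm only rarely could overreact when it does, and so be right on average. The next theorem limits what such strategies can gain.

**Theorem 5.2 (Lower Bound for Expected Regrets).** *Let $L=\lceil\log_2(32N)\rceil$. For the intervals and policies of Theorem 5.1, there is a regular instance with*

$$\mathcal R^{\rm mean}\ge c\,T\min\Big\{1,\ \Big(\frac N{L\tau}\Big)^{1/3},\ \frac N{L^{3/2}\sqrt\tau}\Big\}\ge \frac{c\,T\,\Psi(N,\tau)}{L^{3/2}}.$$

*Proof sketch* (full proof in Appendix A.3). We improve each candidate arm of a block independently with probability $z$. The learner's mean response is a polynomial in $z$, and we show that it grows slowly in the complex plane. It is therefore close to a polynomial of degree $L$. Such a polynomial cannot follow the rapid rise in the probability that some arm is improved.

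**Theorem 5.3 (Matching Upper Bound).** *For every interval $I\subseteq[0,1]$ and every instance, Algorithm 1 with tolerance (2) satisfies*

$$\mathcal R^{\rm abs}\le C\,T\,\Psi(N,\tau).$$

*It also satisfies $\mathbb ER_w\le C\sqrt{NT\log(eN)/\pi}$ for every $w\in[0,1]$.*

Hence, for the intervals of Theorem 5.1, both $\mathcal R^{\max}$ and $\mathcal R^{\rm abs}$ have minimax value $\Theta(T\Psi(N,\tau))$. The proof is in Appendix A.4.

The last theorem, proved in Appendix A.5, describes what the two usual kinds of utility guarantee imply.

**Theorem 5.4 (From Utility Regret to Separate Regrets).**

*(a) If a policy has $\mathbb EK_a\le \Gamma/(\pi\Delta_a(w)^2)$ for all suboptimal $a$ and almost all $w\in I$, where $\Gamma\ge1$, then $\mathcal R^{\rm abs}\le C\sqrt\Gamma\,T\,\Psi(N,\tau)$.*

*(b) If a policy has $\mathbb ER_w\le rT$ for all $w\in I$, where $0<r\le1$, then $\mathcal R^{\rm abs}\le6T\sqrt{r/h}$.*

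*(c) The square root in (b) is necessary. Algorithm 1 with $\epsilon=\sqrt{N/(\pi T)}$ has $\mathbb ER_w\le C\sqrt{NT/\pi}$ for all instances and weights. If $I\subseteq[1/4,3/4]$ or $I=[0,1]$, and $\tau^{1/5}\le N\le c\tau$, it has $\mathcal R^{\max}\ge cT(N/\tau)^{1/4}$ on some regular instance.*

Theorem A.1 of Kher et al. states that, under the two population conditions and for $T\ge2$, their Thompson sampler satisfies

$$\mathbb EK_a\le\frac{C}{(1+\lambda)^2\Delta_a(w)^2}\Big[\Big(1+\frac{\lambda^2}\pi\Big)\log T+\Big(\frac\lambda{\sqrt\pi}+\frac{\lambda^2}\pi\Big)(\log T)^{7/2}\Big].$$

This is the hypothesis of (a) with $\Gamma=C(\log T)^{7/2}$. We use their theorem only for the following consequence.

**Corollary 5.5.** *On regular instances with $T\ge2$, that sampler has $\mathcal R^{\rm abs}\le C(\log T)^{7/4}\,T\,\Psi(N,\tau)$.*

Our hard instances are regular. For the intervals of Theorem 5.1, neither a sharper analysis nor another policy can therefore improve this bound by more than logarithmic factors, under any of the three criteria.

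## 6 Discussion and Conclusion

Matching the best classifier in both accuracy and fairness is polynomially harder than matching its utility, once the number of classifiers grows polynomially with the horizon and $N\ll\pi T$. For a fixed number of classifiers the $\sqrt T$ rate survives, but its dependence on $N$ rises from $\sqrt N$ to $N$.

Among the **limitations**, our bounds for $\mathcal R^{\rm mean}$ differ by a factor of up to $(\log N)^{3/2}$. The lower bounds do not cover short intervals near $w=0$ or $w=1$, and tolerance (2) requires knowledge of $T$, $\pi$ and $h$. Directions for **future work** include closing the logarithmic gap, adapting to these parameters, and treating several classes or subgroups.

## References

- J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.
- P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.
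- L. Birgé. Estimating a density under order restrictions: nonasymptotic minimax risk. *Annals of Statistics*, 1987.
- M. Drugan and A. Nowé. Designing multi-objective multi-armed bandits algorithms: a study. *IJCNN*, 2013.
- C. Guan and M. Xu. Are stochastic multi-objective bandits harder than single-objective bandits? arXiv:2604.07096, 2026.
- J. Huh, S. Bae, and D. Lee. Minimax optimal regret for causal logistic bandits with counterfactual fairness. arXiv:2610.01377, 2026.
- A. Hüyük and C. Tekin. Lexicographic multiarmed bandit. arXiv:1907.11605, 2019.
- S. Kher, H. Do, J. Zhong, and P. Smyth. Bayesian learning to select fair classifiers. arXiv:2610.20514, 2026.
- T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 1994.
- B. Paria, K. Kandasamy, and B. Póczos. A flexible framework for multi-objective Bayesian optimization using random scalarizations. *UAI*, 2019.
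- D. Spielman and S.-H. Teng. Smoothed analysis of algorithms. *Journal of the ACM*, 2004.
- Y. Wang, T. Baharav, Y. Han, J. Jiao, and D. Tse. Beyond the best: estimating distribution functionals in infinite-armed bandits. arXiv:2211.01743, 2022.
- Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 2019.
- M. Xu and D. Klabjan. Pareto regret analyses in multi-objective multi-armed bandit. *ICML*, 2023.
- G. Xue, F. Wang, F. Jiang, Z. Zhao, and Y. Yu. Optimal learning in fairness-aware contextual bandits. arXiv:2611.00979, 2026.

## A Regret Bound Proofs

The proofs are organized as follows:

1. We build one family of instances and reduce the lower bounds to estimating one bit per block (A.1).
2. We bound the error of that estimate (A.2) and then its bias (A.3).
3. We integrate selection counts over the weight to obtain the upper bounds (A.4 and A.5).

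All lower bounds are proved for $I=[w_0,w_0+h]\subseteq[1/4,3/4]$. The case $I=[0,1]$ follows by restricting to $[1/4,3/4]$. The integrands are nonnegative, and replacing $\tau$ by $\tau/4$ changes only constants.

### A.1 The Hard Instances

**1. Realizing an accuracy and a gap.** Let $\mathbb P(S=1)=\pi$, and let $Y$ be a fair coin independent of $S$. Given $\rho\in[1/2,3/4]$ and $g\in[0,1/4]$, define a prediction $Z$ by two rules:

- If $S=0$, then $Z=Y$ with probability $(\rho-\pi/2)/(1-\pi)\in[1/2,1]$, independently of $Y$. Otherwise $Z=1-Y$.
- If $S=1$, then $Z\sim\mathrm{Bernoulli}(1/2+g)$, independently of $Y$.

This arm has accuracy $\rho$, subgroup rates $1/2$ and $1/2+g$, and gap $g$. Draw the arms' predictions independently given $(S,Y)$, and let $X$ list them. Each arm is then a function of $X$, and all arms share one label.

Every such instance is regular. Interiority is immediate. Also, $Z$ and $V$ are independent given $S$. The chain rule, followed by data processing and convexity, gives

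$$\mathrm{KL}(Q\Vert P_*)=\mathrm{KL}(Q_{SV}\Vert P_{*,SV})+\mathbb E_Q\,\mathrm{kl}\big(Q(Z=1\mid S,V),\mu_{*,S}\big)\ge\mathcal K(Q,\theta_*),$$

where $\theta_*$ is the true parameter of the optimal arm.

**2. Types.** An arm of *type* $u\in[0,1]$ has

$$\rho(u)=\frac34-\frac u8\Big(w_0+\frac{hu}2\Big),\qquad g(u)=\frac14-\frac u8\Big(1-w_0-\frac{hu}2\Big).$$

Thus $\rho(u)\in[5/8,3/4]$, $g(u)\in[1/8,1/4]$ and $\sigma(u)=1-u/8$. At $w=w_0+hv$ its utility is

$$\frac34-w+\frac h{16}\big(v^2-(u-v)^2\big). \tag{3}$$

**3. Blocks.** Fix integers $m,k\ge1$ with $m(k+1)\le N$, and a number

$$0<\delta\le\frac h{1000m^2}. \tag{4}$$

Put $d=1/(2m)$ and $v_j=(2j-1)d$ for $j=1,\dots,m$. Block $j$ consists of one *anchor* of type $v_j-d/2$ and $k$ *challengers* of type $v_j+d/2$. All remaining arms have type $1$.

A challenger may be *marked*, which lowers its fairness gap by $\delta$ and leaves its accuracy unchanged. A mark affects only the prediction on cases with $S=1$. The divergence of such a prediction's unmarked law from its marked law is

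$$\kappa\le\frac{\delta^2}{3/16}\le6\delta^2, \tag{5}$$

because both means lie in $[1/2,3/4]$.

Let $\chi_j$ indicate that block $j$ contains a marked arm, and let $u_a$ be the type of arm $a$. Define

$$W_j=\{w_0+h(v_j-y):\ 0<hy<4m\delta\},\qquad F_j=\frac1{dT}\sum_{t\le T}\Big(u_{A_t}-v_j+\frac d2\Big).$$

By (4), the values of $y$ here are less than $d/2$. The windows $W_j$ are therefore disjoint subsets of $I$, each of length $4m\delta$. The statistic $F_j$ depends only on the selections, and $|F_j|\le2m$.

**Lemma A.1 (Reduction to one bit).** *For every choice of marks and every $w\in W_j$,*

$$\begin{aligned}
\max\{R_w^{\rm acc},R_w^{\rm fair}\}&\ge\frac T{64m}\big(|\chi_j-F_j|-0.016\big),\\
\max\{\mathbb ER_w^{\rm acc},\mathbb ER_w^{\rm fair}\}&\ge\frac T{64m}\big(|\chi_j-\mathbb EF_j|-0.016\big).
\end{aligned}$$

*Proof.* Write $v=v_j-y$. The type of anchor $j$ is within $d/2$ of $v$, and every arm outside block $j$ has type at distance at least $d$ from $v$. By (3), such an arm, if unmarked, trails the anchor by at least

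$$\frac{3hd^2}{64}\ge\frac h{100m^2}. \tag{6}$$

A mark adds $w\delta\le\delta$ to the utility, so by (4) no such arm is optimal.

An unmarked challenger in block $j$ trails the anchor by $hy/(16m)\in(0,\delta/4)$, while a mark adds $w\delta\ge\delta/4$. The optimal arm is thus the anchor if $\chi_j=0$, and a marked challenger otherwise. Hence

$$\sigma_*=\sigma(v_j-d/2)-\chi_j(d/8+\delta).$$

Let $D_w=\sum_t\Delta'_{A_t}(w)$, and let $M\in[0,T]$ count the selections of marked arms. Then

$$D_w=\frac T{16m}(\chi_j-F_j)+\delta(T\chi_j-M).$$

The last term has absolute value at most $\delta T\le0.016\,T/(16m)$.

By (1), $R_w^{\rm acc}=R_w-wD_w$ and $R_w^{\rm fair}=R_w+(1-w)D_w$. Since $R_w\ge0$ and $w\in[1/4,3/4]$,

$$\max\{R_w^{\rm acc},R_w^{\rm fair}\}\ge\frac{|D_w|}4,\qquad \max\{\mathbb ER_w^{\rm acc},\mathbb ER_w^{\rm fair}\}\ge\frac{|\mathbb ED_w|}4. \tag{7}$$

Both claims follow. ∎

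**4. Summing over blocks.** We will draw the marks independently across blocks, from a prior that does not depend on $w$. Suppose that the prior average of $\mathbb E|\chi_j-F_j|$ is at least $1/20$ for all $j$ and $w\in W_j$. The windows cover a fraction $4m^2\delta/h$ of $I$. By Lemma A.1 and Fubini's theorem, some instance then has

$$\mathcal R^{\max}\ge c\,Tm\delta/h. \tag{8}$$

The same hypothesis on $|\chi_j-\mathbb EF_j|$ gives (8) for $\mathcal R^{\rm mean}$.

### A.2 Lower Bound for Separate Regrets (Theorem 5.1)

**1. Parameters.** Take

$$m=\min\big\{\lfloor N/2\rfloor,\lceil(\tau/N)^{1/3}\rceil\big\},\qquad k=\Big\lfloor \frac Nm\Big\rfloor-1\ge\frac N{3m},\qquad \delta=\min\Big\{\frac h{1000m^2},\sqrt{\frac k{200\pi T}}\Big\}.$$

In each block, mark no arm with probability $1/2$. Otherwise mark one uniformly chosen challenger.

**2. The bit cannot be tested.** Fix $j$, a weight $w\in W_j$, and the marks outside block $j$. Let $P_0$ be the law of the history when block $j$ has no mark. Let $P_i$ be the law when its challenger $i$ is marked.

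Let $n_i$ count the rounds in which challenger $i$ is selected and $S_t=1$. The chain rule gives $\mathrm{KL}(P_0\Vert P_i)=\kappa\,\mathbb E_0n_i$. Also $\sum_i\mathbb E_0n_i\le\pi T$, whether or not the policy sees $S_t$ first. By Pinsker's inequality, Jensen's inequality and (5),

$$\mathrm{TV}\Big(P_0,\frac1k\sum_iP_i\Big)\le\sqrt{\frac{\kappa\pi T}{2k}}\le\frac18. \tag{9}$$

Apply this to the event $\{F_j\ge1/2\}$. Under the prior, $|\chi_j-F_j|\ge1/2$ has probability at least $7/16$, so (8) holds.

**3. The rate.** Substituting $\delta$ in (8) gives

$$\mathcal R^{\max}\ge cT\min\big\{1/m,\ \sqrt{mN/\tau}\big\}.$$

We always have $1/m\ge\frac12\min\{1,(N/\tau)^{1/3}\}\ge\Psi/2$. If $m=\lceil(\tau/N)^{1/3}\rceil$, the second term is at least $(N/\tau)^{1/3}$. If $m=\lfloor N/2\rfloor\ge N/3$, it is at least $N/\sqrt{3\tau}$. This proves the first statement.

If $N\ge\tau^{1/4}$, then $m\ge\frac13(\tau/N)^{1/3}$. It follows that $k/(200\pi T)\ge h^2/(16200m^4)$, and so $\delta=h/(1000m^2)$. The windows then cover a fraction $1/250$ of $I$. On them, Step 2 and Lemma A.1 give a regret of at least $cT/m\ge cT\Psi/2$ with probability at least $7/16$ under the prior. Choosing an instance that is at least as bad as the prior average proves the second statement. ∎

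### A.3 Lower Bound for Expected Regrets (Theorem 5.2)

Inequality (9) is too weak here because $|F_j|$ can be as large as $2m$. We replace it with the following lemma.

Fix $j$, a weight $w$, and the marks outside block $j$. For $B\subseteq\{1,\dots,k\}$, let $P_B$ and $\mathbb E_B$ refer to the instance whose marked challengers in block $j$ are those in $B$.

**Lemma A.2 (Complex priors under adaptive sampling).** *Let $F$ be a function of the history with $|F|\le H$, and let*

$$f(z)=\sum_Bz^{|B|}(1-z)^{k-|B|}\,\mathbb E_BF.$$

*For every complex $z$ with $|z|\le1/2$, we have $|f(z)|\le H\exp(96|z|\pi T\delta^2)$.*

*Proof.* Let $\Lambda_i(t)$ be the likelihood ratio, marked to unmarked, of the predictions observed from challenger $i$ through round $t$. The policy's factors cancel, so $dP_B/dP_\emptyset=\prod_{i\in B}\Lambda_i(T)$. Therefore

$$f(z)=\mathbb E_\emptyset\Big[F\prod_{i=1}^k\big(1+z(\Lambda_i(T)-1)\big)\Big]. \tag{10}$$

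For $x>0$ define

$$\varphi(x)=x-1-\log x,\qquad \Phi(x)=1+(x-1)\operatorname{Re}z+8|z|\varphi(x).$$

We claim that

$$\Phi(x)\ge\max\big\{1/2,\ |1+z(x-1)|\big\}. \tag{11}$$

If $x\le2$, then $\Phi(x)\ge1-|z|\ge1/2$ and $\varphi(x)\ge(x-1)^2/4$. The claim follows from $|1+\zeta|\le1+\operatorname{Re}\zeta+|\zeta|^2/2$ with $\zeta=z(x-1)$. If $x\ge2$, then $\varphi(x)\ge(x-1)/4$. Hence $\Phi(x)\ge1+|z|(x-1)$, which again gives (11).

Put $G_t=\prod_i\Phi(\Lambda_i(t))$, so that $G_0=1$. This product changes only when some challenger $i$ of block $j$ is selected and $S_t=1$. In that round, $x=\Lambda_i(t-1)$ is multiplied by a factor $\ell$. Under $P_\emptyset$, conditionally on the past, $S_t$ and $A_t$, we have $\mathbb E\ell=1$ and $\mathbb E[-\log\ell]=\kappa$. Using $\Phi\ge1/2$,

$$\mathbb E\,\Phi(x\ell)=\Phi(x)+8|z|\kappa\le\Phi(x)\,(1+16|z|\kappa).$$

The subgroup $S_t$ is independent of the past, so

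$$\mathbb E_\emptyset[G_t\mid\text{past}]\le(1+16\pi|z|\kappa)\,G_{t-1}.$$

By (10) and (11), $|f(z)|\le H\,\mathbb E_\emptyset G_T\le H\exp(16\pi|z|\kappa T)$. Now apply (5). ∎

**Lemma A.3 (Chebyshev extrapolation).** *For each integer $L\ge2$ there are points $x_0,\dots,x_L\in[1,L^2]$ and reals $\alpha_0,\dots,\alpha_L$ with $\sum_i|\alpha_i|\le9$, such that $p(0)=\sum_i\alpha_ip(x_i)$ for all polynomials $p$ of degree at most $L$.*

*Proof.* Map the Chebyshev polynomial $\mathsf T_L$ affinely to $[1,L^2]$, and let the $x_i$ be its $L+1$ extremal points in order. Let $\alpha_i$ be the value at $0$ of the $i$th Lagrange basis polynomial. Both the $\alpha_i$ and the extremal values $\pm1$ alternate in sign. Applying the interpolation identity to this Chebyshev polynomial gives

$$\sum_i|\alpha_i|=\mathsf T_L\Big(\frac{L^2+1}{L^2-1}\Big)\le\Big(\frac{L+1}{L-1}\Big)^L\le9,$$

where we used $\mathsf T_L(y)\le(y+\sqrt{y^2-1})^L$ for $y\ge1$. ∎

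We now prove the theorem.

**1. Few arms.** If $N<41L^2$, then $N$ is bounded by a universal constant. Take $m=k=1$, with $\delta$ and the prior as in Appendix A.2. Since $|F_1|\le2$, inequality (9) gives $|\mathbb E_1F_1-\mathbb E_0F_1|\le1/2$. The prior average of $|\chi_1-\mathbb EF_1|$ is therefore at least $1/4$. By (8), $\mathcal R^{\rm mean}\ge cT\min\{1,\tau^{-1/2}\}$, which suffices for bounded $N$.

**2. Parameters and prior.** Assume now that $N\ge41L^2$. Take

$$m=\min\Big\{\Big\lfloor\frac N{41L^2}\Big\rfloor,\Big\lceil\Big(\frac{L\tau}N\Big)^{1/3}\Big\rceil\Big\},\qquad k=\Big\lfloor\frac Nm\Big\rfloor-1,\qquad \delta=\min\Big\{\frac h{1000m^2},\sqrt{\frac k{3000L\pi T}}\Big\}.$$

Then $k\ge\max\{40L^2,N/(3m)\}$. With the points of Lemma A.3, put $z_i=5x_i/k\le1/8$.

Independently in each block, draw $z$ from $0,z_0,\dots,z_L$ with probabilities proportional to $1,|\alpha_0|,\dots,|\alpha_L|$. Then mark each challenger of that block independently with probability $z$.

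**3. Polynomial approximation.** Fix $j$, a weight $w\in W_j$, and the marks outside block $j$. Let $f$ be the polynomial of Lemma A.2 for $F=F_j$. On the circle of radius $r=20L^2/k\le1/2$,

$$|f|\le2m\exp(1920L^2\pi T\delta^2/k)\le2m\,e^{0.64L}\le2m\,2^L.$$

Let $p$ be the Taylor polynomial of $f$ at $0$ of degree $L$. Each $z_i$ is at most $r/4$, so Cauchy's estimate gives

$$|f(z_i)-p(z_i)|\le2m\,2^L\sum_{n>L}4^{-n}=\frac{2m}3\,2^{-L}\le\frac1{48}.$$

**4. The bias is large.** Let $\beta(z)=|1-(1-z)^k-f(z)|$. Given $z$, the prior mean of $\chi_j$ is $1-(1-z)^k$ and that of $\mathbb EF_j$ is $f(z)$. The conditional average of $|\chi_j-\mathbb EF_j|$ is thus at least $\beta(z)$.

We have $(1-z_i)^k\le e^{-5}$ and $\beta(0)=|p(0)|$. Lemma A.3, applied to $x\mapsto1-p(5x/k)$, gives

$$1-\beta(0)\le|1-p(0)|\le\sum_i|\alpha_i|\Big(\beta(z_i)+e^{-5}+\frac1{48}\Big)\le\sum_i|\alpha_i|\beta(z_i)+\frac12.$$

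Since $1+\sum_i|\alpha_i|\le10$, the prior average of $|\chi_j-\mathbb EF_j|$ is at least $1/20$.

**5. The rate.** By (8), some instance has

$$\mathcal R^{\rm mean}\ge cT\min\big\{1/m,\ \sqrt{mN/(L\tau)}\big\}.$$

The first term is at least $\frac12\min\{1,(N/(L\tau))^{1/3}\}$. Depending on which value $m$ takes, the second is at least $N/\sqrt{82L^3\tau}$ or at least $(N/(L\tau))^{1/3}$. ∎

### A.4 Matching Upper Bound (Theorem 5.3)

Let $\omega_w(x)=\max\{|\Delta_a'(w)|:\Delta_a(w)\le x\}$ be the largest slope among arms with gap at most $x$. Put

$$\Omega(x)=\min\big\{4\sqrt{x/h},\ 2Nx/h\big\}.$$

**Lemma A.4 (Integrating slopes).** *For every instance, the following hold.*

*(i) For every arm $a$ and measurable $q\ge0$, we have $\langle|\Delta_a'|\,q(\Delta_a)\rangle\le\frac2h\int_0^\infty q(x)\,dx$.*

*(ii) For every $\eta>0$ there is a function $s_\eta\ge0$ with $\langle s_\eta\rangle\le4\eta/h$ and $|\Delta_a'(w)|\le s_\eta(w)+\Delta_a(w)/\eta$ for all $a$.*

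*(iii) For every $x>0$, we have $\langle\omega_w(x)\rangle\le\Omega(x)$.*

*Proof.* (i) By convexity, $I$ splits into two intervals on each of which $\Delta_a$ is monotone. Change variables on each.

(ii) Extend the linear functions $U_a$ to all real $w$. Then $\sigma_*$ is nonincreasing, with values in $[0,2]$. If arm $b$ is optimal at $w+\eta$, then

$$\eta(\sigma_b-\sigma_a)\le U_b(w)-U_a(w)\le\Delta_a(w).$$

Together with the same argument at $w-\eta$, this gives

$$\sigma_*(w+\eta)-\Delta_a(w)/\eta\le\sigma_a\le\sigma_*(w-\eta)+\Delta_a(w)/\eta.$$

Take $s_\eta(w)=\sigma_*(w-\eta)-\sigma_*(w+\eta)$. Its integral over the real line is at most $4\eta$.

(iii) Part (ii) with $\eta=\sqrt{xh}/2$ gives the first term of $\Omega$. Part (i) with $q=\mathbf 1_{[0,x]}$, summed over arms, gives the second. ∎

Algorithm 1 chooses before seeing the case. We may therefore generate in advance an IID sequence of observations $(S,Z_a,V_a)$ for each arm, independently across arms. The correctness indicators, the predictions in subgroup $0$, and the predictions in subgroup $1$ then form three IID Bernoulli streams, which may depend on one another. Put

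$$e_{a,n}=|\hat\rho_{a,n}-\rho_a|+\sum_s|\hat\mu_{a,s,n}-\mu_{a,s}|,\qquad \xi_a=\sup_{n\ge1}(e_{a,n}-b_n)_+ .$$

We have $|J_{a,n}-b_n-U_a|\le e_{a,n}$, so the index of arm $a$ never falls below $U_a-\xi_a$.

**1. Underestimation.** Let $K\in\{2,4,8,\dots\}$, and suppose that $e_{a,n}\ge b_n+x$ for some $n\in[K/2,K)$. Since $b_n\ge b_K$, one of the three streams has a centered partial sum of absolute value at least $K(b_K+x)/6$. By Hoeffding's maximal inequality, this has probability at most

$$6e^{-K(b_K+x)^2/18}\le6K\epsilon^2e^{-Kx^2/18}.$$

Summing over $K$ yields

$$\mathbb P(\xi_a>x)\le C\epsilon^2/x^2,\qquad \mathbb E\xi_a\le C\epsilon. \tag{12}$$

**2. Overestimation.** Let $K_a^+$ count the selections of arm $a$ at which its index is at least $U_a+\Delta_a/2$. The value $J_{a,n}$ is determined when the arm reaches level $n$. Given the observations up to then, the expected number of further observations needed to reach level $n+1$ is at most $1/\pi+1/(1-\pi)\le2/\pi$. Hence

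$$\mathbb EK_a^+\le\frac2\pi\Big(1+\#\{n\ge1:b_n>\Delta_a/4\}+\sum_{n\ge1}\mathbb P(e_{a,n}\ge\Delta_a/4)\Big).$$

Suppose that $\Delta_a\ge\epsilon$. Then $b_n>\Delta_a/4$ implies $n\Delta_a^2\le1+576\log(\Delta_a/\epsilon)$. The probabilities are at most $6e^{-n\Delta_a^2/72}$. Since $\Delta_a\le1$,

$$\mathbb EK_a^+\le\frac{C\log(e\Delta_a/\epsilon)}{\pi\Delta_a^2}. \tag{13}$$

Because $\int_\epsilon^\infty x^{-2}\log(ex/\epsilon)\,dx=2/\epsilon$, Lemma A.4(i) gives

$$\Big\langle\sum_{a:\Delta_a>\epsilon}|\Delta_a'|\,\mathbb EK_a^+\Big\rangle\le\frac{CN}{\pi h\epsilon}. \tag{14}$$

**3. Utility regret.** A selected arm has index at least $U_*-\xi_*$. If its gap exceeds $2\xi_*$, the selection is therefore counted by $K_a^+$. The function $x^{-1}\log(ex/\epsilon)$ decreases on $[\epsilon,\infty)$. By (12) and (13), for every $x\ge\epsilon$,

$$\mathbb ER_w\le C\Big(Tx+\frac{N\log(ex/\epsilon)}{\pi x}\Big). \tag{15}$$

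Tolerance (2) lies between $(\pi T)^{-1/2}$ and $\sqrt{N/(\pi T)}$. Taking $x=\sqrt{N\log(eN)/(\pi T)}$ proves the utility bound.

**4. Separate regrets.** If $N>\tau$, then $\Psi=1$ and the bound is trivial. Assume $N\le\tau$. The split used in Step 3 also gives

$$\sum_t|\Delta'_{A_t}|\le T\,\omega_w(\max\{\epsilon,2\xi_*\})+\sum_{a:\Delta_a>\epsilon}|\Delta_a'|K_a^+.$$

By (12), for each $w$,

$$\mathbb E\,\omega_w(\max\{\epsilon,2\xi_*\})\le\omega_w(\epsilon)+C\sum_{i\ge0}4^{-i}\omega_w(2^{i+1}\epsilon).$$

The average of the right side is at most $C\Omega(\epsilon)$, by Lemma A.4(iii) and $\Omega(2^i\epsilon)\le2^i\Omega(\epsilon)$.

Identity (1) gives

$$|\rho_*-\rho_a|+|g_a-g_*|\le2\Delta_a+|\Delta_a'|. \tag{16}$$

Since $\epsilon\le h\le1$, we have $\epsilon\le\Omega(\epsilon)$. Combining these bounds with (14), and with (15) at $x=\epsilon$, we obtain

$$\mathcal R^{\rm abs}\le CT\Big(\Omega(\epsilon)+\frac{Nh}{\tau\epsilon}\Big). \tag{17}$$

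Under (2), the second term in parentheses equals $\Psi$. If $N\ge\tau^{1/4}$, then $\Omega(\epsilon)\le4\sqrt{\epsilon/h}=4\Psi$. Otherwise $\Omega(\epsilon)\le2N\epsilon/h=2\Psi$. ∎

### A.5 From Utility Regret to Separate Regrets (Theorem 5.4)

**Part (a).** Split the arms at gap $x\in(0,h]$. The hypothesis and Lemma A.4 give

$$\mathbb ER_w\le Tx+\frac{N\Gamma}{\pi x},\qquad \Big\langle\mathbb E\sum_t|\Delta'_{A_t}|\Big\rangle\le T\Omega(x)+\frac{2N\Gamma}{\pi hx}.$$

By (16), inequality (17) holds with $\epsilon$ replaced by $x$ and $\tau$ by $\tau/\Gamma$. If $N\le\tau/\Gamma$, choose $x$ as in (2) with the same replacement. Otherwise use the trivial bound $2T$. In both cases,

$$\mathcal R^{\rm abs}\le CT\,\Psi(N,\tau/\Gamma)\le C\sqrt\Gamma\,T\,\Psi(N,\tau).$$

**Part (b).** By (16) and Lemma A.4(ii), $\mathcal R^{\rm abs}\le T(2r+4\eta/h+r/\eta)$. Take $\eta=\sqrt{rh}/2$ and use $r\le\sqrt{r/h}$.

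**Part (c).** The utility bound is (15) with $x=\epsilon$. We prove the lower bound in three steps.

**1. The instance.** Put $\nu=N/\tau$. Then $\epsilon=h\sqrt\nu$, and $N\ge\tau^{1/5}$ gives $N\ge\nu^{-1/4}$. By (12), fix $C_0\ge1$ with $\mathbb P(\xi_a>C_0\epsilon)\le1/2$ for every arm. Fix $c_1\in(0,1/40]$ with $1/(100c_1^2)\ge2(C_0+1)$. By hypothesis, we may take $\nu$ to be as small as these constants require.

Use the instance of Appendix A.1 with no marks and

$$m=\lfloor c_1\nu^{-1/4}\rfloor,\qquad k=1,\qquad \delta=\epsilon.$$

Then $1\le m\le N/2$ and (4) holds. The windows cover a fraction $4m^2\epsilon/h\ge c_1^2$ of $I$.

Fix $w\in W_j$. The anchor $a$ of block $j$ is optimal, and its challenger $a'$ has gap at most $\epsilon$. By (6), every other arm has gap at least $2(C_0+1)\epsilon$. Moreover $|\Delta'_{a'}|=d/8$, and $|\Delta_b'|\ge d/8$ for every arm $b\ne a$.

**2. The anchor is abandoned with constant probability.** Let $n=\lceil\epsilon^{-2}\rceil\le2\epsilon^{-2}$, so that $b_n=0$. Let $\mathcal E$ be the event that

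$$\xi_{a'}\le C_0\epsilon,\qquad \hat\rho_{a,n}<\rho_a-4(C_0+1)\epsilon,\qquad \hat\mu_{a,0,n}\le\mu_{a,0},\qquad \hat\mu_{a,1,n}\ge\mu_{a,1}.$$

These four events are independent, because different arms have independent observations and $Z_a$ is independent of $V_a$ given $S$. The three means lie in $[1/2,3/4]$, and $n\ge1/\nu$. The Berry–Esseen theorem therefore gives $\mathbb P(\mathcal E)\ge p_0$ for a universal $p_0>0$, once $\nu$ is small enough.

On $\mathcal E$, the index of $a'$ is always at least $U_*-(C_0+1)\epsilon$, and $J_{a,n}$ is strictly below this value. The anchor is thus never selected after it reaches level $n$. Hence

$$\mathbb E[K_a\mathbf 1_{\mathcal E}]\le 2n/\pi\le4T/N.$$

Also on $\mathcal E$, any selected arm $b\notin\{a,a'\}$ has index at least $U_*-(C_0+1)\epsilon\ge U_b+\Delta_b/2$. So $K_b=K_b^+$ for these arms.

**3. The rate.** On $\mathcal E$ we have

$$|D_w|\ge\frac d8K_{a'}-\sum_{b\ne a,a'}|\Delta_b'|K_b\ge\frac d8(T-K_a)-2\sum_{b:\Delta_b>\epsilon}|\Delta_b'|K_b^+.$$

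Multiply by $\mathbf 1_{\mathcal E}$, take expectations, and integrate over the windows. By (7) and (14),

$$4\mathcal R^{\max}\ge c_1^2\,\frac T{16m}\Big(p_0-\frac4N\Big)-\frac{CN}{\pi h\epsilon}\ge\frac{c_1}{16}\,T\nu^{1/4}\big(p_0-4\nu^{1/4}\big)-CT\sqrt\nu.$$

For $\nu$ below a universal constant, this is at least $cT\nu^{1/4}$. ∎
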